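# On the Collapse of Quasi-Posteriors in Nonparametric Conditional Moment Restriction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how widely the quasi-Bayes posterior of a nonparametric conditional moment restriction is spread. Under entropy and prior mass conditions, we show that two independent draws merge as the first stage dimension $K$ grows, even if the instruments are irrelevant. For quantile instrumental variables with a Gaussian process prior of regularity $\alpha$ and ill-posedness $\zeta$, the transition occurs at $K^*=n^{(\alpha+d)/(2\alpha+2\zeta+d)}$. Below it, the error and the spread both have the usual optimal order. Above it, the error grows by the exact factor $(K/K^*)^{1/3}$ and the spread shrinks by at least that factor. Credible balls then have asymptotic coverage zero. This happens even at the median, where the criterion has no many-instrument bias.

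## 1 Introduction

Let $h_0$ be an unknown function of regressors $X\in[0,1]^d$ that satisfies
$$\mathbb E[\rho(Y,h_0(X))\mid W]=0,$$
where $\rho$ is a known residual and $W$ is a vector of instruments. Let $\widehat m(W,h)$ be the least squares fit of $\rho(Y,h(X))$ on $K$ functions of $W$. Given a weight $\Sigma$, a prior $\mu$ and a sample $\mathcal Z_n$, the quasi-posterior is
$$d\mu(h\mid\mathcal Z_n)\propto e^{-H(h)}\,d\mu(h),\qquad H(h)=\tfrac n2\,\mathbb E_n\big[\Sigma(W,h)\,\widehat m(W,h)^2\big].\tag{1}$$

Kankanala (2023, 2025) develops the theory of (1) for Gaussian process priors that are shrunk as $K$ grows. His consistency theorems allow $K$ to be almost as large as $n$. They cover discontinuous residuals and partial identification, and place the quasi-posterior near the identified set. His rates and coverage guarantees concern a much smaller $K$.

This leaves open how widely the quasi-posterior is spread over the rest of that range. With a prior that is not shrunk, one might expect it to stay diffuse in the directions about which the instruments say little or nothing. We show that it does not.

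Theorem 1 bounds the distance between two independent draws, for general priors and bounded residuals, without any identification condition. Theorems 2 and 3 locate the onset of the collapse in the mildly ill-posed quantile model. Put
$$\delta_n\asymp n^{-\alpha/(2\alpha+2\zeta+d)},\qquad R_n\asymp K\,n^{-(\alpha+d)/(2\alpha+2\zeta+d)}.$$
Over the range of $K$ specified in Section 4, the conclusions in the $L^1$ metric are as follows.

| | Distance to $h_0$ | Distance between two draws | Coverage of a credible ball |
|---|---|---|---|
| $R_n=O(1)$ | $\asymp\delta_n$ | $\asymp\delta_n$ | $\to1$ after any diverging inflation |
| $R_n\to\infty$ | $\asymp\delta_nR_n^{1/3}$ | $\lesssim\delta_nR_n^{-1/3}$ | $\to0$ after any inflation $o(R_n^{2/3})$ |

The heuristic is simple. Only about $J=\delta_n^{-d/\alpha}$ sample moments can be fitted. The others add to $H$ a random function of $h$ with increments of order $(K\|h-h'\|_1)^{1/2}$. Moving $h$ by an amount $a$ in the favorable direction on each of $J$ cells gains $\sqrt{KJa}$ and costs $J(a/\delta_n)^2$. These balance at $a=\delta_nR_n^{1/3}$, and the quasi-posterior is trapped by the noise at that distance from the truth.

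Quasi-posteriors were developed by Chernozhukov and Hong (2003) and brought to conditional moment models by Liao and Jiang (2011) and Kato (2013). With a fixed number of moments, they remain spread over the identified set (Jiang, 2016; Andrews and Mikusheva, 2022). The bias and noise created by many smooth moments in parametric GMM were studied by Han and Phillips (2006) and Newey and Windmeijer (2009). Cube roots are familiar from Kim and Pollard (1990) and from misspecified nonsmooth GMM (Kang, Lee and Song, 2025). Ai, Chen and Wu (2026) show that the quantile discontinuity also affects minimax testing rates. To our knowledge, neither the collapse of (1) nor the exact dependence of its contraction rate on $K$ has been established before.

Several ideas come from disordered systems and learning theory. The heuristic above is that of Imry and Ma (1975), made rigorous for minimal surfaces in Gaussian environments by Dembin, Elboim and Peled (2025). For Gaussian disorder, integration by parts links the free energy to the distance between two draws (see Bates and Chatterjee, 2020). Our disorder is a quadratic form in non-Gaussian residuals, so we use a one-observation version of the identity of Aminian et al. (2021) instead. The upper bounds use information-theoretic chaining, as in Asadi, Abbe and Verdú (2018).

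Section 2 reviews standard tools and Section 3 describes the model. Section 4 states the results, and Section 5 proves them.

### 1.1 Notation

The Lebesgue norms on $[0,1]^d$ are $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\rm row}$ is the largest absolute row sum. Positive constants $c,C$ do not depend on $n$ and may change between lines. We write $x_n\asymp_{\mathbb P}y_n$ if $x_n/y_n$ and $y_n/x_n$ are both $O_{\mathbb P}(1)$.

## 2 Review

Let $(e_j)$ be an orthonormal basis of $L^2([0,1]^d)$ consisting of continuous functions with $\sup_x\sum_{j\le N}e_j(x)^2\le CN$. The trigonometric basis is an example. For $h=\sum h_je_j$ and $s\in\mathbb R$, let $\|h\|_{\mathcal H^s}^2=\sum j^{2s/d}h_j^2$. If $t>d/2$, Cauchy–Schwarz on dyadic blocks gives, for every $N\ge1$,
$$\|h\|_\infty\le C\sqrt N\big(\|h\|_2+N^{-t/d}\|h\|_{\mathcal H^t}\big).\tag{2}$$
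The ball $\mathcal H^t(M)=\{\|h\|_{\mathcal H^t}\le M\}$ is convex and compact in $L^2$, with metric entropy $O(\epsilon^{-d/t})$. For $\alpha>t$ it has positive probability under the Gaussian process
$$G_\alpha=\sum_{j\ge1}j^{-1/2-\alpha/d}Z_je_j,\qquad Z_j\overset{\rm iid}\sim N(0,1).$$

For a probability measure $\nu$, the Donsker–Varadhan formula states that
$$\log\int e^f d\nu=\sup_\Pi\Big\{\int f\,d\Pi-\mathrm{KL}(\Pi\,|\,\nu)\Big\}.\tag{3}$$
For bounded $f$, the supremum is attained at $d\Pi\propto e^fd\nu$. Taking $f$ to be a multiple of an indicator gives
$$\Pi(S)\log(1/\nu(S))\le \mathrm{KL}(\Pi\,|\,\nu)+1.\tag{4}$$
Finally, comparison with a discrete Gaussian bounds the Shannon entropy of a random vector $k\in\mathbb Z^N$:
$$\mathrm{Ent}(k)\le CN\log\big(2+\mathbb E|k|^2/N\big).\tag{5}$$

## 3 Framework and Assumptions

### 3.1 Model

The sample $\mathcal Z_n=\{(Y_i,X_i,W_i)\}_{i\le n}$ is i.i.d., the residual is scalar, and the prior is carried by a class $\mathcal H$. Write $\rho_h=\rho(Y,h(X))$ and $m(W,h)=\mathbb E[\rho_h\mid W]$. The identified set is $\Theta_0=\{h\in\mathcal H:m(W,h)=0\}$.

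**Example 1** (Instrumental variables). Here $\rho_h=Y-h(X)$.

**Example 2** (Quantile instrumental variables). For $p\in(0,1)$,
$$\rho_h=\frac{\mathbf 1\{Y\le h(X)\}-p}{\sqrt{p(1-p)}}.$$
With this normalization the optimal weight is $\Sigma=1$.

The first stage uses a $K$-dimensional space $\mathcal V_K\subset L^2(W)$. Let $P$ be its $n\times n$ least squares projection matrix. Let $\rho(h)\in\mathbb R^n$ be the vector of residuals, and put $\Sigma_h=\mathrm{diag}(\Sigma(W_i,h))$. Then
$$H(h)=\tfrac12\rho(h)^\top P\,\Sigma_hP\rho(h).$$

### 3.2 Assumptions

**Assumption 1.** $K\to\infty$ and $K/n\to0$. On an event $\mathcal D_n$ determined by $W_1,\dots,W_n$, with $\mathbb P(\mathcal D_n)\to1$,
$$\tfrac12\mathbb Eg^2\le\mathbb E_ng^2\le2\mathbb Eg^2\ \ (g\in\mathcal V_K),\qquad \max_iP_{ii}\le CK/n,\qquad\|P\|_{\rm row}\le C.$$

The last bound is sup-norm stability of least squares. Suppose $W$ has a density bounded above and below on a cube and $K\log n/n\to0$. Then Assumption 1 holds for regular histograms and for tensor product splines with equally spaced knots (Huang, 2003).

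**Assumption 2.** The weight function $\Sigma$ is nonrandom. For all $h\in\mathcal H$ and all $w$,
$$|\rho_h|\le C,\qquad \mathrm{Var}(\rho_h\mid W=w)\ge c,\qquad c\le\Sigma(w,h)\le C.$$

This permits the population continuously updated weight $1/\mathbb E[\rho_h^2\mid W]$. At the median in Example 2 we have $\rho_h^2=1$. There, if $\mathcal V_K$ contains the constants, the optimally weighted, feasible continuously updated and jackknife criteria all give the same quasi-posterior.

The last assumption is used only for Example 2.

**Assumption 3.** $\bar M=\sup_{h\in\mathcal H}\|h\|_\infty$ is finite. The pair $(Y,X)$ has a conditional density with $f(y,x\mid w)\le C$ everywhere and $f(y,x\mid w)\ge c$ for $|y|\le\bar M+1$.

This excludes regressors that are also instruments. It allows $W$ to be independent of $(Y,X)$.

## 4 Main Results

### 4.1 Setup

We measure the separation of two functions by
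$$\varrho(h,h')=\inf_w\lambda_{\min}\,\mathrm{Cov}\big((\rho_h,\rho_{h'})\mid W=w\big).$$
Lemma 4 shows that $\varrho(h,h')\ge c\|h-h'\|_1$ in Example 2. In Example 1 it bounds $\varrho$ below by the squared $L^2$ distance modulo additive constants.

The *spread* of the quasi-posterior is
$$s_n=\iint\|h-h'\|_1\,d\mu(h\mid\mathcal Z_n)\,d\mu(h'\mid\mathcal Z_n).$$
Fix $\gamma\in(0,1)$. Let $\widehat h$ be the quasi-posterior mean and $\widehat r$ the quasi-posterior $(1-\gamma)$ quantile of $\|h-\widehat h\|_1$. The credible ball inflated by a factor $\omega$ is
$$C_n(\omega)=\{h:\|h-\widehat h\|_1\le\omega\widehat r\}.$$
By the Jensen and Markov inequalities, $\widehat r\le s_n/\gamma$.

Theorem 1 allows any prior, possibly depending on $n$. The remaining results use
$$\mu=\text{the law of }G_\alpha\text{ conditioned on }\mathcal H=\mathcal H^t(M),\qquad d/2<t<\alpha.\tag{6}$$
Kankanala (2023) keeps the quasi-posterior in a Sobolev ball by dividing $G_\alpha$ by $\sqrt{K\log n}$. Conditioning serves the same purpose and leaves the prior fixed, so any collapse is caused by the data.

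### 4.2 Collapse

**Condition 4.1.** There are sequences $\Gamma_n\ge1$ and $\Lambda_n\ge K$ with the following properties.

(i) Some measurable map $\pi:\mathcal H\to\mathcal H$ with at most $e^{\Gamma_n}$ values satisfies, for all $h$ and $w$,
$$K\,\mathbb E[(\rho_h-\rho_{\pi h})^2\mid W=w]+K|\Sigma(w,h)-\Sigma(w,\pi h)|^2+n|m(w,h)-m(w,\pi h)|^2\le\Gamma_n.$$

(ii) $\mu\big(n\|m(W,h)\|_{L^2(\mathbb P)}^2\le\Lambda_n\big)\ge e^{-\Lambda_n}$.

These are an entropy bound and a prior mass bound. Both involve only upper bounds on $m$, so they are easier to satisfy when the instruments are weaker.

**Theorem 1** (Collapse). *Under Assumptions 1 and 2 and Condition 4.1,*
$$\iint\varrho(h,h')\,d\mu(h\mid\mathcal Z_n)\,d\mu(h'\mid\mathcal Z_n)=O_{\mathbb P}\Big(\frac{\sqrt{\Gamma_n\Lambda_n}}K+\frac Kn\Big).$$

**Corollary 1.** *Consider Example 2 with prior (6), under Assumptions 1 and 3. Let $\Sigma=1$ or $\Sigma=1/\mathbb E[\rho_h^2\mid W]$. Suppose that some $h_0\in\Theta_0$ has $\|h_0\|_{\mathcal H^\alpha}<\infty$ and $\|h_0\|_{\mathcal H^t}<M$. Then*
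$$s_n=O_{\mathbb P}\Big(K^{-t/(2t+2d)}+\big(n^{d/(2t+d)}/K\big)^{1/2}+K/n\Big).$$
*In particular, if $K/n^{d/(2t+d)}\to\infty$ and $\Theta_0$ is not a singleton, then $\mathbb P(\Theta_0\subseteq C_n(1))\to0$.*

Consistency for the identified set can therefore conceal a collapse onto a single point. If $K\asymp n^s$ with $d/(2t+d)<s<1$, the credible radius is polynomially small, however ill-posed the model is.

### 4.3 Contraction Rates

For the rest of Section 4, consider Example 2 with $\Sigma=1$ and prior (6). Given $\zeta\ge0$, define
$$J=\lceil n^{d/(2\alpha+2\zeta+d)}\rceil,\qquad\delta_n=J^{-\alpha/d},\qquad R_n=K/J^{1+\alpha/d}.$$

**Condition 4.2.**

(i) $h_0\in\Theta_0$, $\|h_0\|_{\mathcal H^\alpha}<\infty$ and $\|h_0\|_{\mathcal H^t}<M$.

(ii) $\|m(W,h)-m(W,h')\|_{L^2(\mathbb P)}\asymp\|h-h'\|_{\mathcal H^{-\zeta}}$ uniformly over $h,h'\in\mathcal H$.

(iii) $\sup_{h\in\mathcal H}\inf_{g\in\mathcal V_K}\sup_w|m(w,h)-g(w)|\le C\sqrt{J/n}$.

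(iv) Either $p=1/2$ or $K^2\le CnJ$.

Part (ii) is a global, two-point form of the link and curvature conditions of Chen and Pouzo (2012) and Kankanala (2023). Part (iii) is a lower bound on $K$. Part (iv) makes the classical many-instrument bias negligible. Away from the median, it still allows $R_n$ to grow like $J^{\zeta/d}$.

**Theorem 2** (Exact rate). *Suppose Assumptions 1 and 3 and Condition 4.2 hold. Put $a_n=\delta_n(1\vee R_n)^{1/3}$. For every $\omega_n\to\infty$,*
$$\mu\big(\|h-h_0\|_2>\omega_na_n\mid\mathcal Z_n\big)=o_{\mathbb P}(1).$$
*If in addition*
$$R_n\le CJ^{3(\alpha-t)/d},\tag{7}$$
*then*
$$\mu\big(\|h-h_0\|_1\le a_n/\omega_n\mid\mathcal Z_n\big)=o_{\mathbb P}(1).$$

The lower bound holds at every $h_0$ covered by the theorem. Restriction (7) lets displacements of order $a_n$ at frequency $J$ fit inside $\mathcal H^t(M)$. It is automatic when $2\alpha\ge2\zeta+3t$.

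**Example 3.** Let $d=1$, let $(e_j)$ be trigonometric, and take $t\ge\zeta>1$. Let $W$ be uniform on $[0,1]$ and $Y=h_0(X)+\varepsilon$, with $h_0$ satisfying the norm bounds in (i). Given $W=w$, let $(\varepsilon,X)$ have density
$$\varphi(\varepsilon)k(x-w)+c'\psi(\varepsilon)\cos(2\pi x),\qquad k(x)=1+c\sum_{j\ge1}j^{-\zeta}\cos(2\pi jx)\ge\tfrac12.$$
Here $\varphi$ is a normal density whose distribution function satisfies $F(0)=p$, and $\psi$ is smooth and compactly supported with integral zero. The second term creates endogeneity. Assumption 3 holds for small $c'$.

When $c'=0$, $m(\cdot,h)$ is proportional to $k*F(h-h_0)-p$. Moreover $F(h-h_0)-F(h'-h_0)=g\cdot(h-h')$, where $g$ and $1/g$ are bounded in $\mathcal H^t$. Such functions are bounded multipliers on $\mathcal H^{-\zeta}$, which gives (ii). The second term adds a functional of $h$ that is $O(c')$-Lipschitz in $\mathcal H^{-\zeta}$, so (ii) persists for small $c'$. Since $m(\cdot,h)$ is bounded in $\mathcal H^{t+\zeta}$, splines of high order satisfy (iii) once $K\ge J^{(\alpha+\zeta)/(t+\zeta-1/2)}$.

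For instance, take $p=1/2$, $\zeta=t=2$ and $\alpha=5$. Throughout $n^{2/15}\lesssim K=o(n/\log n)$, the exact rate is $n^{-1/3}\vee K^{1/3}n^{-7/15}$. The transition is at $K=n^{2/5}$.

### 4.4 Inference

**Theorem 3** (Spread). *Suppose Assumptions 1 and 3 and Condition 4.2 hold.*

*(i) If $R_n=O(1)$, then $\sup_g\mu(\|h-g\|_1\le\delta_n/\omega_n\mid\mathcal Z_n)=o_{\mathbb P}(1)$ for every $\omega_n\to\infty$. Moreover $s_n\asymp_{\mathbb P}\widehat r\asymp_{\mathbb P}\delta_n$.*

*(ii) If $R_n\ge1$, then $s_n=O_{\mathbb P}(\delta_nR_n^{-1/3})$.*

The quasi-posterior thus starts to become more confident at the same $K$ at which it starts to become less accurate.

**Corollary 2** (Coverage). *Suppose the hypotheses of Theorem 3 hold.*

*(i) If $R_n=O(1)$, then $\mathbb P(h_0\in C_n(\omega_n))\to1$ for every $\omega_n\to\infty$.*

*(ii) If $R_n\to\infty$ and (7) holds, then $\mathbb P(h_0\in C_n(\omega_n))\to0$ for every $\omega_n=o(R_n^{2/3})$.*

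*(iii) If $K/n^{1/2+2(\zeta+d)/(2\alpha+2\zeta+d)}\to\infty$, then for every bounded $\phi$ the quasi-posterior law of $\sqrt n\int\phi\,(h-\widehat h)$ converges weakly in probability to a point mass at zero.*

Part (iii) rules out a Bernstein–von Mises theorem in that range, however smooth the functional. There is no conflict with the theorem of Kankanala (2023), which takes $K\asymp J$.

**Remark** (Scope). The exact threshold is proved only for the mildly ill-posed quantile model. For other models, Theorem 1 gives a sufficient condition for collapse. We do not prove a lower bound matching Theorem 3(ii).

## 5 Proofs

Unless stated otherwise, expectations are conditional on $W_1,\dots,W_n$, the event $\mathcal D_n$ holds, and $n$ is large. All bounds are uniform over $\mathcal D_n$. Put $\mathbf m(h)=\mathbb E\rho(h)$ and $\xi(h)=\rho(h)-\mathbf m(h)$. For a data-dependent probability measure $\Pi$, the bracket $\langle\cdot\rangle$ denotes integration over independent $h,h'\sim\Pi$.

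**Lemma 1.** *Let $\nu$ be nonrandom and $I=\mathbb E\,\mathrm{KL}(\Pi\,|\,\nu)$. Suppose that $\log\mathbb Ee^{\pm\lambda T(h)}\le\lambda^2\sigma^2(h)$ for some $\lambda>0$ and all $h$. Then*
$$\mathbb E\langle|T|\rangle\le(I+1)/\lambda+\lambda\,\mathbb E\langle\sigma^2\rangle.$$
*If $T$ and $\sigma$ depend on $h$ only through a countably valued map, $I$ may be replaced by the entropy of that map under $\mathbb E\langle\cdot\rangle$.*

*Proof.* Apply (3) to $f=\lambda|T|-\lambda^2\sigma^2$, take expectations and use Jensen's inequality. For the second claim, apply the first to the image of $\Pi$ under the map, with $\nu$ its expectation. Then $I$ is a mutual information, which is at most the entropy. ∎

**Lemma 2.** *Let $(x_i,y_i)_{i\le n}$ be independent pairs of centered variables bounded by $C_0$, with $\mathbb Ex_i^2\le r$. Let $\max_i|b_i|\le C_0$. Let $B$ be symmetric with zero diagonal and $\|B\|_{\rm row}\le C_0$. For $|\lambda|\le16$,*
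$$\log\mathbb Ee^{\lambda b^\top x}\le C\lambda^2r|b|^2.$$
*If also $\lambda^2r\le c$, then*
$$\log\mathbb Ee^{\lambda x^\top By}\le C\lambda^2r\|B\|_F^2.$$
*The constants depend only on $C_0$.*

*Proof.* For bounded $s$ we have $\mathbb Ee^{sx_i}\le1+Cs^2r$, which gives the first bound.

For the second we decouple as in Rudelson and Vershynin (2013). Let $S$ be a uniformly random set of indices and $(B_S)_{ij}=B_{ij}\mathbf 1\{i\in S,j\notin S\}$. Then $x^\top By$ is the average of $4x^\top B_Sy$, so by Jensen's inequality we may fix $S$. The coordinates of $B_Sy$ are bounded and independent of $(x_i)_{i\in S}$. With $s=C\lambda^2r$ and $Z\sim N(0,I_n)$,
$$\mathbb Ee^{4\lambda x^\top B_Sy}\le\mathbb Ee^{s|B_Sy|^2}=\mathbb Ee^{\sqrt{2s}\,Z^\top B_Sy}\le\mathbb Ee^{Cs|B_S^\top Z|^2}\le e^{2Cs\|B\|_F^2}.$$
The middle inequality is Hoeffding's lemma. The last holds for small $s$, because $B_S$ has operator norm at most $C_0$. ∎

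Let a superscript $(i)$ indicate that $(Y_i,X_i)$ has been replaced by a conditionally independent copy, with residual $\rho_i'(h)$. Write $\mathbb E'$ and $\mathrm{Var}'$ for moments over the copy alone, and put $f_i=H^{(i)}-H$.

**Lemma 3** (Resampling). *Let $d\Pi\propto e^{-\theta H}d\nu$, with $\nu$ nonrandom and $0<\theta\le1$. If $|f_i|\le C$, then*
$$c\,\theta\,\mathbb E\big\langle\mathrm{Var}'\big(f_i(h)-f_i(h')\big)\big\rangle\le\mathbb E\langle\mathbb E'f_i\rangle.$$

*Proof.* Let $g(s)=\langle f_ie^{-sf_i}\rangle/\langle e^{-sf_i}\rangle$, so that $g(\theta)=\int f_i\,d\Pi^{(i)}$. Exchanging the observation with its copy exchanges $\Pi$ with $\Pi^{(i)}$ and changes the sign of $f_i$. Hence $\mathbb Eg(\theta)=-\mathbb Eg(0)$.

For $s\le1$, $-g'(s)$ is the variance of $f_i$ under a measure whose density with respect to $\Pi$ is at least $e^{-2C}$. Therefore
$$2\,\mathbb E\langle f_i\rangle=\mathbb E[g(0)-g(\theta)]\ge c\,\theta\,\mathbb E\big\langle(f_i(h)-f_i(h'))^2\big\rangle.$$
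Since $\Pi$ does not depend on the copy, we may integrate over the copy first. ∎

**Lemma 4.** *In Example 2 under Assumption 3, $\varrho(h,h')\ge c\|h-h'\|_1$. In Example 1, suppose that $\mathcal H$ is uniformly bounded and $f(y,x\mid w)\ge c$ for $y$ in a fixed interval. Then $\varrho(h,h')\ge c\inf_{k\in\mathbb R}\|h-h'-k\|_2^2$.*

*Proof.* Fix $w$ and let $a^2+b^2=1$. In Example 2, let $p_{00},p_{01},p_{10},p_{11}$ be the conditional probabilities of the four values of $(\mathbf 1\{Y\le h(X)\},\mathbf 1\{Y\le h'(X)\})$. Then $p_{00},p_{11}\ge c$ and $p_{01}+p_{10}\ge c\|h-h'\|_1$. Writing the variance as a sum over pairs of outcomes gives
$$p(1-p)\,\mathrm{Var}(a\rho_h+b\rho_{h'}\mid w)\ge p_{10}(p_{00}a^2+p_{11}b^2)+p_{01}(p_{00}b^2+p_{11}a^2)\ge c\|h-h'\|_1.$$

In Example 1, comparison with the uniform law bounds the variance below by $c\{(a+b)^2+\inf_k\|ah+bh'-k\|_2^2\}$. By symmetry assume $b^2\ge1/2$, and use $b(h'-h)=(ah+bh')-(a+b)h$. ∎

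**Proof of Theorem 1.** Let $\Pi$ be the quasi-posterior. Since $\varrho$ is bounded, we may assume that $\sqrt{\Gamma_n\Lambda_n}/K$ is below a small constant. Then so is $r=\Gamma_n/K$.

*(i) Decomposition.* Let $B_h=P\Sigma_hP$ and let $A_h$ be its off-diagonal part. We have $cP\preceq B_h\preceq CP$ and $\|B_h\|_{\rm row}\le C$. With $\bar H=\mathbb EH$,
$$H-\bar H=T_1+\tfrac12T_2+\tfrac12T_3,$$
where
$$T_1=\xi^\top A_h\mathbf m,\qquad T_2=\xi^\top A_h\xi,\qquad T_3=\sum_i(B_h)_{ii}(\rho_i^2-\mathbb E\rho_i^2).$$
Assumption 2 gives $\bar H\ge c(K+|P\mathbf m|^2)$, and hence $|A_h\mathbf m(h)|^2\le C\bar H(h)$. Put
$$\Delta=\mathbb E\langle|T_1|+|T_2|+|T_3|\rangle,\qquad\Omega=\mathbb E\langle\bar H\rangle.$$
We use Lemma 1 with reference measure $d\nu\propto e^{-\bar H}d\mu$. By Jensen's inequality,
$$I=\mathbb E\langle\bar H-H\rangle-\mathbb E\log\int e^{\bar H-H}d\nu\le\Delta.$$

*(ii) Bounding $\Delta$.* Write $g=\pi h$. The matrix $B_h-B_g$ lies between $\pm\sqrt rP$ and has row norm at most $C\sqrt r$. Together with Condition 4.1(i), this gives $\|A_h-A_g\|_F^2\le rK$ and
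$$|A_h\mathbf m(h)-A_g\mathbf m(g)|^2\le Cr\bar H(h).$$
Decompose
$$T_1(h)-T_1(g)=(\xi(h)-\xi(g))^\top A_h\mathbf m(h)+\xi(g)^\top\big(A_h\mathbf m(h)-A_g\mathbf m(g)\big),$$
$$T_2(h)-T_2(g)=(\xi(h)-\xi(g))^\top A_h(\xi(h)+\xi(g))+\xi(g)^\top(A_h-A_g)\xi(g).$$
Apply Hoeffding's lemma to the second of these four terms and Lemma 2 to the others, taking $x=\sqrt r\,\xi(g)$ in the last. By Cauchy–Schwarz, both differences have log moment generating function at most $Cr\bar H(h)$ at $\lambda=\pm8$. For $T_3(h)$, Hoeffding's lemma gives $CK^2/n$.

The map $\pi$ has entropy at most $\Gamma_n$. The second part of Lemma 1, with $\lambda=c\sqrt{\Gamma_n/\Omega}$, therefore gives $\mathbb E\langle|T_1(\pi h)|+|T_2(\pi h)|\rangle\le C\sqrt{\Gamma_n\Omega}$. Using the first part for the two differences and for $T_3$, we obtain
$$\Delta\le\tfrac38I+C\big(\sqrt{\Gamma_n\Omega}+r\Omega+K^2/n\big).$$
Put $\Lambda'=K+\mathbb E\langle H\rangle$. Since $I\le\Delta$, $\Omega\le\Lambda'+\Delta$ and $r$ is small,
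$$\Delta\le C\big(\sqrt{\Gamma_n\Lambda'}+r\Lambda'+K^2/n\big).$$

Let $\mu'$ be $\mu$ conditioned on the set in Condition 4.1(ii). By (3), $\langle H\rangle\le\int H\,d\mu'+\Lambda_n$. The unconditional expectation of the right side is at most $C\Lambda_n$. Thus $\Lambda'=O_{\mathbb P}(\Lambda_n)$ and $\Delta=O_{\mathbb P}(\sqrt{\Gamma_n\Lambda_n}+K^2/n)$.

*(iii) Resampling.* Let $L(h)=A_h\rho(h)$. Then
$$f_i=(\rho_i'-\rho_i)L_i+\tfrac12(B_h)_{ii}(\rho_i'^2-\rho_i^2)$$
is bounded, and $\sum_i\mathbb E'f_i=-T_1-T_2-\frac12T_3$. By the definition of $\varrho$,
$$\sum_i\mathrm{Var}'(f_i(h)-f_i(h'))\ge\tfrac12\varrho(h,h')|L(h)|^2-CK^2/n.$$
Since $|B_h\rho|^2\ge cH$ and $\bar H\ge cK$,
$$|L|^2\ge cK-C|H-\bar H|-CK^2/n.$$
Summing Lemma 3 over $i$ gives $K\,\mathbb E\langle\varrho\rangle\le C(\Delta+K^2/n)$. Markov's inequality completes the proof. ∎

From now on $\mu$ is the prior (6), and $h_0$ satisfies Condition 4.2(i). Write
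$$\beta=\alpha/d,\quad\tau=t/d,\quad z=\zeta/d,\quad u=h-h_0,\quad q(h)=n\|u\|^2_{\mathcal H^{-\zeta}}.$$
Thus $\beta>\tau>1/2$ and $n\le J^{1+2\beta+2z}\le Cn$. We drop the index $n$ from $\delta_n$ and $R_n$. The numbers $2^kJ$, $k\ge0$, are called *dyadic*.

**Lemma 5** (The prior).

*(a) For all $N\ge1$, $\sup_g\mu(\|h-g\|_1\le cN^{-\beta})\le Ce^{-cN}$.*

*(b) If $I=\mathbb E\,\mathrm{KL}(\Pi\,|\,\mu)$, then $\mathbb E\langle\sum_{j>N}u_j^2\rangle\le C(I+N)N^{-1-2\beta}$.*

*(c) For $1\le b\le cJ^{\beta-\tau}$ there is a probability measure $\nu_b$ with*
$$d\nu_b/d\mu\le e^{Cb^2J},\qquad\sup_g\nu_b(\|h-g\|_1\le cb\delta)\le Ce^{-cJ},$$
*under which $q\le Cb^2J$, $\|u\|_2\le Cb\delta$ and $\|u\|_\infty\le Cb\delta\sqrt J$ almost surely.*

*Proof.* The density of $\mu$ with respect to the law of $G_\alpha$ is bounded, and is at least one on $\mathcal H$.

(a) Let $G^N$ be the part of $G_\alpha$ with $N<j\le2N$, and condition on the other coordinates. The function $\sum_{N<j\le2N}e_j^2$ has integral $N$ and is at most $CN$. Its square root therefore has integral at least $c\sqrt N$. By symmetry, $\mathbb E\|G^N-g\|_1\ge\mathbb E\|G^N\|_1\ge cN^{-\beta}$ for every $g$. As a function of $(Z_j)$, this norm is $N^{-1/2-\beta}$-Lipschitz. Gaussian concentration gives the claim.

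(b) The chi-square moment generating function gives $\log\int\exp(\frac14N^{1+2\beta}\sum_{j>N}h_j^2)\,d\mu\le CN$. Use (3) and $\sum_{j>N}h_{0,j}^2\le CN^{-2\beta}$.

(c) Define
$$h_j=\begin{cases}h_{0,j}+J^{-1/2-\beta}(j/J)^zZ_j,&j\le J,\\ b\,j^{-1/2-\beta}Z_j,&J<j\le2J,\\ j^{-1/2-\beta}Z_j,&j>2J.\end{cases}$$
Let $\nu_b$ be the law of $h$ given that $\sum_{j\le N}Z_j^2\le4N$ for all dyadic $N$. By Chebyshev's inequality this event has probability at least $1/2$.

Summing over blocks gives the bounds on $q$ and $\|u\|_2$, and also $\|u\|_{\mathcal H^t}\le CbJ^{\tau-\beta}$. Hence $h\in\mathcal H$, and (2) bounds $\|u\|_\infty$. The log density of $\nu_b$ with respect to the law of $G_\alpha$ is at most
$$\log2+(\tfrac12+\beta+z)\sum_{j\le J}\log\frac Jj+\frac12\sum_{j\le2J}j^{1+2\beta}h_j^2\le Cb^2J.$$
The small ball bound follows as in (a), using the block $J<j\le2J$. ∎

**Proof of Corollary 1.** Assumption 3 implies Assumption 2. It also gives, for all measurable $h,g$ and all $w$,
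$$\mathbb E[(\rho_h-\rho_g)^2\mid W=w]+|m(w,h)-m(w,g)|\le C\|h-g\|_1.\tag{8}$$
Both weights satisfy the same Lipschitz bound. An $L^2$ net of $\mathcal H$ therefore gives Condition 4.1(i) with $\Gamma_n=C(K^{1/(1+\tau)}+n^{1/(1+2\tau)})$.

We may assume $K\ge n^{1/(1+2\tau)}$, since the claim is otherwise trivial. Lemma 5(c) with $\zeta=0$ and $b=1$ then gives Condition 4.1(ii) with $\Lambda_n=CK$. Apply Theorem 1, Lemma 4 and $\widehat r\le s_n/\gamma$. ∎

For the remainder, assume the hypotheses of Theorem 3. Let $A$ be the off-diagonal part of $P$, so that $\|A\|_F^2\le K$. We have $\rho_h^2=1+c_p\rho_h$ with $c_p=(1-2p)/\sqrt{p(1-p)}$. Hence
$$H=\tfrac K2+\tfrac12\rho^\top A\rho+v^\top\rho,\qquad v_i=c_pP_{ii}/2,$$
and $|v|^2\le CJ$ by Condition 4.2(iv). Define
$$\ell=A\mathbf m+v,\qquad Q=\xi^\top A\xi,\qquad H_0=\tfrac12(K+Q(h_0)),$$
$$U=\tfrac12(Q(h_0)-Q(h)),\qquad V=-\xi^\top\ell,\qquad D=\tfrac12\mathbf m^\top A\mathbf m+v^\top\mathbf m.$$
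Then $\Psi:=H_0-H=U+V-D$, and the quasi-posterior is proportional to $e^\Psi d\mu$.

Approximating $m$ from $\mathcal V_K$ and using Assumption 1 and Condition 4.2(ii)–(iii), we obtain for $h,g\in\mathcal H$
$$|\mathbf m(h)-\mathbf m(g)|^2\le C\big(n\|h-g\|_{\mathcal H^{-\zeta}}^2+J\big),\qquad|P\mathbf m(h)|^2\ge cq-CJ.\tag{9}$$
Since $\max_iP_{ii}\to0$, it follows that
$$\max_i|\ell_i|\le C,\qquad|\ell|^2\le C(q+J),\qquad cq-CJ\le D\le C(q+J).\tag{10}$$
For arbitrary measurable $h,g$, Lemma 2 and (8) give
$$\log\mathbb Ee^{\lambda(Q(h)-Q(g))}\le C\lambda^2K\|h-g\|_1.\tag{11}$$
This holds for $|\lambda|\le c$. It also holds for $|\lambda|\le16$ when $\|h-g\|_1\le c$.

Put $\mathcal E_*=J(1\vee R)^{2/3}$, and let $N_*$ be the least dyadic number with $N_*^{1+\beta}\ge K$. Because $\beta>1/2$, we have $N_*\le2\mathcal E_*$, and $N_*=o(\mathcal E_*)$ if $R\to\infty$.

**Lemma 6** (Fluctuations). *Let $\Pi$ be a data-dependent law on $\mathcal H$ with $I=\mathbb E\,\mathrm{KL}(\Pi\,|\,\mu)<\infty$. Put*
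$$\mathcal E=N_*+I+\mathbb E\langle q\rangle,\qquad r_N=\sqrt{\mathcal E}\,N^{-1/2-\beta}.$$
*Then $\mathbb E\langle\|u\|_2^2\rangle\le Cr_J^2$. For each $\epsilon>0$, all large $n$ and all dyadic $N\le N_*$,*
$$\mathbb E\langle|U|+|V|\rangle\le\tfrac14I+\epsilon\mathcal E+C_\epsilon N_*+C\sqrt{KN\big(\mathbb E\langle\|u\|_1\rangle+r_N\big)}.$$

*Proof.* The first claim follows from $\sum_{j\le J}u_j^2\le J^{2z}q/n$ and Lemma 5(b).

*(i) The term $U$.* For dyadic $N\le N_*$, round $u_1,\dots,u_N$ to multiples of $(r_N\wedge c_1)/\sqrt N$, where $c_1$ is a small constant. Delete the other coefficients, add $h_0$, and call the result $\pi_Nh$. By Lemma 5(b) and the definition of $\mathcal H$,
$$\mathbb E\langle\|h-\pi_Nh\|_1\rangle\le Cr_N,\qquad\sup_{h\in\mathcal H}\|h-\pi_Nh\|_1\le c_1+2MN^{-\tau}.$$
Split the coordinates into blocks ending at the dyadic numbers $N'\le N$. The block of $u$ ending at $N'$ has expected squared norm at most $C(r_{N'}^2\wedge1)$. By (5),
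$$\mathrm{Ent}(\pi_Nh)\le C\sum_{N'}N'\log\big(2+(N/N')^{2+2\beta}\big)\le CN.$$

Join $h_0$ to $h$ through $\pi_Nh,\pi_{2N}h,\dots,\pi_{N_*}h$. For every link but the last, use (11) and the second part of Lemma 1, and optimize over $\lambda\le c$. This gives
$$\mathbb E\langle|Q(\pi_Nh)-Q(h_0)|\rangle\le C\sqrt{KN(\mathbb E\langle\|u\|_1\rangle+r_N)}+CN,$$
$$\mathbb E\langle|Q(\pi_{2N'}h)-Q(\pi_{N'}h)|\rangle\le C\sqrt{KN'r_{N'}}+CN'.$$
Since $N'r_{N'}$ decreases geometrically, the latter bounds sum to at most $C\sqrt{KNr_N}+CN_*$.

For the last link, (11) holds at $\lambda=\pm8$. The first part of Lemma 1 bounds its contribution by $(I+1)/8+CKr_{N_*}$. Finally, $Kr_{N_*}\le\sqrt{\mathcal EN_*}$, which is absorbed by $\epsilon\mathcal E+C_\epsilon N_*$.

*(ii) The term $V$.* Fix a large integer $\kappa$. Round $\sqrt n\,j^{-z}u_j$ to the nearest integer for $j\le\kappa J$, and delete the other coefficients of $u$. Add $h_0$ to the resulting approximation of $u$, and let $\pi h$ be its projection onto $\mathcal H$ in the $\mathcal H^{-\zeta}$ norm. Projection onto a convex set is a contraction, so
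$$n\|h-\pi h\|_{\mathcal H^{-\zeta}}^2\le\kappa J+n(\kappa J)^{-2z}\sum_{j>\kappa J}u_j^2.$$
By Lemma 5(b), the right side has mean at most $C(\kappa J+I/\kappa)$. It is also $o(n)$ uniformly in $h$, so compactness of $\mathcal H$ gives $\sup_h\|h-\pi h\|_1\to0$. By (5), $\mathrm{Ent}(\pi h)\le\mathcal E/\kappa+C_\kappa J$.

By (9) and (10), $\mathbb E\langle|\ell(\pi h)|^2\rangle\le C(\mathcal E+\kappa J)$. Hoeffding's lemma and Lemma 1 therefore give
$$\mathbb E\langle|V(\pi h)|\rangle\le C\sqrt{(\mathcal E/\kappa+C_\kappa J)(\mathcal E+\kappa J)}.$$
Next,
$$V(\pi h)-V(h)=(\xi(h)-\xi(\pi h))^\top\ell(h)+\xi(\pi h)^\top A(\mathbf m(h)-\mathbf m(\pi h)).$$
Apply Lemma 2 with $r=o(1)$ to the first term and Hoeffding's lemma to the second. Lemma 1 at $\lambda=8$ then gives
$$\mathbb E\langle|V(h)-V(\pi h)|\rangle\le I/8+(C/\kappa+o(1))\mathcal E+C_\kappa J.$$
Choose $\kappa$ large and add the bounds. ∎

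**Lemma 7** (Spread). *Let $\nu$ be a nonrandom law on $\mathcal H$, let $0<\theta\le1$, and let $d\Pi\propto e^{\theta\Psi}d\nu$. Then*
$$\theta K\,\mathbb E\langle\|h-h'\|_1\rangle\le C\,\mathbb E\langle\Psi_++|V|+q+J\rangle.$$

*Proof.* Now $f_i=(\rho_i'-\rho_i)L_i$ with $L=A\rho+v=\ell+A\xi$, and $f_i$ is bounded. We have
$$\sum_i\mathbb E'f_i=V-Q(h)=2\Psi-V+2D-Q(h_0),$$
where $\mathbb EQ(h_0)=0$. By Lemma 4,
$$\sum_i\mathrm{Var}'(f_i(h)-f_i(h'))\ge c\|h-h'\|_1|L(h)|^2.$$
Since $|L-P\rho|^2\le CK^2/n=o(K)$,
$$|L|^2\ge H-o(K)\ge K/8-(K/4-H_0)_+-\Psi_+.$$
Also $\mathbb E(K/4-H_0)_+\le\mathbb EQ(h_0)^2/(4K)\le C$. Sum Lemma 3 over $i$, and use (10) and $\|h-h'\|_1\le C$. ∎

Write $\mathcal N(S)=\int_Se^\Psi d\mu$. The next lemma uses Lemma 7 in reverse: a Gibbs measure that has not collapsed must have large mean $\Psi$.

**Lemma 8** (The normalizing constant). *If $R\to\infty$ and (7) holds, there is $c>0$ such that $\log\mathcal N(\mathcal H)\ge c\,\mathcal E_*$ with probability tending to one.*

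*Proof.* Fix a small $\eta>0$. Constants in this proof do not depend on $\eta$. Put
$$b=\eta R^{1/3},\qquad a=b\delta,\qquad\theta=R^{-2/3}.$$
By (7), Lemma 5(c) provides $\nu=\nu_b$. Note that
$$\theta\mathcal E_*=J,\qquad\theta Ka=\eta\mathcal E_*,\qquad b^2J=\eta^2\mathcal E_*.$$
Let $\Phi(s)=\log\int e^{s\Psi}d\nu$ and $F=\mathbb E\Phi$. Both are convex. Let $\langle\cdot\rangle_s$ refer to $d\Pi_s\propto e^{s\Psi}d\nu$, and put $I_s=\mathbb E\,\mathrm{KL}(\Pi_s\,|\,\nu)$.

*(i) $\Pi_\theta$ has not collapsed.* For $0\le s\le4\theta$, Jensen's inequality, (10), (11) and Hoeffding's lemma give
$$-C\eta^2J\le-s\int D\,d\nu\le F(s)\le C\theta^2Ka+C\theta b^2J\le C\eta J.$$
For $s\le2\theta$, convexity then gives
$$I_s=sF'(s)-F(s)\le F(2s)-2F(s)\le C\eta J.$$
If $\eta$ is small, (4) and Lemma 5(c) imply $\mathbb E\sup_g\Pi_\theta(\|h-g\|_1\le ca)\le1/2$. Hence $\mathbb E\langle\|h-h'\|_1\rangle_\theta\ge ca$.

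*(ii) The mean of $\Phi(2\theta)$.* Lemma 1 gives $\mathbb E\langle|V|\rangle_\theta\le C\sqrt{(I_\theta+1)b^2J}=o(\mathcal E_*)$. By step (i) and Lemma 7,
$$\mathbb E\langle\Psi_+\rangle_\theta\ge(c\eta-C\eta^2-o(1))\mathcal E_*.$$
Tilting by $e^{\theta\Psi}$ lowers the mean of a decreasing function of $\Psi$. Therefore
$$\mathbb E\langle\Psi_-\rangle_\theta\le\mathbb E\int|\Psi|\,d\nu\le C(\sqrt{Ka}+b^2J)\le(C\eta^2+o(1))\mathcal E_*.$$
For small $\eta$ it follows that $F'(\theta)=\mathbb E\langle\Psi\rangle_\theta\ge c\eta\mathcal E_*$, and so
$$F(2\theta)\ge F(\theta)+\theta F'(\theta)\ge c\eta J.$$

*(iii) The variance of $\Phi(2\theta)$.* The Efron–Stein inequality states that $\mathrm{Var}\,\Phi\le\sum_i\mathbb E(\Phi-\Phi^{(i)})_+^2$. By Jensen's inequality, $\Phi(2\theta)-\Phi^{(i)}(2\theta)\le2\theta\langle\Psi-\Psi^{(i)}\rangle_{2\theta}$. Thus
$$\mathrm{Var}\,\Phi(2\theta)\le4\theta^2\,\mathbb E\Big\langle\sum_i(\Psi-\Psi^{(i)})^2\Big\rangle_{2\theta}.$$

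Let $\chi_i=\mathbf 1\{|Y_i-h_0(X_i)|\le Ca\sqrt J\}$, with $C$ from the bound on $\|u\|_\infty$ in Lemma 5(c). Let $\chi_i'$ be its copy, and note that $\mathbb E\chi_i\le Ca\sqrt J$. With $L^0=A\xi(h_0)$, for $\nu$-almost every $h$,
$$|\Psi-\Psi^{(i)}|\le C|L_i(h)-L_i^0|+C(\chi_i+\chi_i')|L_i^0|.$$
The last term does not depend on $h$. Because $A_{ii}=0$, $L_i^0$ is independent of $(\chi_i,\chi_i')$. The squares of these terms therefore have total expectation at most $CKa\sqrt J$.

Next, $L(h)-L^0=\ell+Ax$ with $x=\xi(h)-\xi(h_0)$. Here $|\ell|^2\le Cb^2J$ and $|x_i|\le C(\chi_i+\mathbb E\chi_i)$. Since $\mathrm{tr}A^2\le K$, the diagonal part of $x^\top A^2x$ has mean at most $CKa\sqrt J$ under $\mathbb E\langle\cdot\rangle_{2\theta}$. By Lemmas 1 and 2, the off-diagonal part has mean at most $C(I_{2\theta}+1+Ka)$. Altogether,
$$\mathrm{Var}\,\Phi(2\theta)\le C\theta^2(Ka\sqrt J+b^2J)\le CJ^{3/2}.$$

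*(iv) Conclusion.* By Chebyshev's inequality, $\Phi(2\theta)\ge c\eta J$ with probability tending to one. Convexity and $\Phi(0)=0$ give $\Phi(1)\ge\Phi(2\theta)/(2\theta)$. On that event, Lemma 5(c) yields
$$\log\mathcal N(\mathcal H)\ge\Phi(1)-Cb^2J\ge(c\eta-C\eta^2)\mathcal E_*.$$
Take $\eta$ small enough. ∎

**Proof of Theorems 2 and 3.**

*(i) A bound for restricted normalizing constants.* Let $S\subseteq\mathcal H$ be nonrandom with $\mu(S)>0$, and let $\Pi$ be the quasi-posterior conditioned on $S$. Then $\log\mathcal N(S)=\langle\Psi\rangle-\mathrm{KL}(\Pi\,|\,\mu)$, and $I<\infty$ because $\Psi$ is bounded. For dyadic $N=\kappa J\le N_*$,
$$KNr_N\le\kappa^{1/2-\beta}\mathcal E_*^{3/2}\mathcal E^{1/2}.$$
Lemma 6 with small $\epsilon$, together with (10), gives
$$\mathbb E\log\mathcal N(S)\le-c\,\mathcal E+CN_*+C\sqrt{\kappa KJ\,\mathbb E\langle\|u\|_1\rangle}+C\kappa^{1/4-\beta/2}\mathcal E_*^{3/4}\mathcal E^{1/4}.\tag{12}$$
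The constants do not depend on $\kappa$ or $S$.

*(ii) Upper bounds.* Take $S=\mathcal H$ and $\kappa=1$. By (3) with the measure $\nu_1$,
$$\mathbb E\log\mathcal N(\mathcal H)\ge-\int D\,d\nu_1-CJ\ge-CJ.$$
Since $\mathbb E\langle\|u\|_1\rangle\le Cr_J$, (12) gives $\mathcal E\le C\mathcal E_*+C\mathcal E_*^{3/4}\mathcal E^{1/4}$. Hence
$$\mathcal E\le C\mathcal E_*.\tag{13}$$
Lemma 6 now gives $\mathbb E\langle\|u\|_2^2\rangle\le Ca_n^2$, which proves the upper bound in Theorem 2.

It also gives $\mathbb E\langle|U|+|V|\rangle\le C\mathcal E_*$. Since $\Psi_+\le|U|+|V|+CJ$, Lemma 7 with $\theta=1$ yields $\mathbb Es_n\le C\mathcal E_*/K$. For $R\ge1$ this equals $C\delta R^{-1/3}$, which proves Theorem 3(ii).

*(iii) Lower bounds when $R=O(1)$.* Here (13) gives $I\le CJ$. Apply (4) and Lemma 5(a) with $N\asymp\omega_n^{1/\beta}J$ to obtain
$$\mathbb E\sup_g\mu(\|h-g\|_1\le\delta/\omega_n\mid\mathcal Z_n)\le C\omega_n^{-1/\beta}\to0.$$
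Together with step (ii), this proves Theorem 3(i). It also proves the lower bound in Theorem 2 for bounded $R$.

*(iv) The lower bound when $R\to\infty$.* By passing to subsequences, this is the only remaining case. Let
$$S_n=\{h\in\mathcal H:\|u\|_1\le a_n/\omega_n\}.$$
Decreasing $\omega_n$ enlarges $S_n$, so we may assume $\omega_n=o(R^{1/3})$. Then $\nu_1(S_n)=1$, and (3) gives
$$\mathbb E(\log\mathcal N(S_n))_-\le\mathbb E\int|\Psi|\,d\nu_1+CJ\le C(\sqrt{RJ}+J)=o(\mathcal E_*).$$
Apply (12) to $S_n$ with $\kappa$ a fixed power of two, and maximize over $\mathcal E$. Since $KJa_n=\mathcal E_*^2$ and $N_*=o(\mathcal E_*)$,
$$\mathbb E\log\mathcal N(S_n)\le C\big(\sqrt{\kappa/\omega_n}+\kappa^{(1-2\beta)/3}+o(1)\big)\mathcal E_*.$$
Let $n\to\infty$ and then $\kappa\to\infty$. The last two displays show that $\mathbb E(\log\mathcal N(S_n))_+=o(\mathcal E_*)$. By Lemma 8, with probability tending to one,
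$$\mu(S_n\mid\mathcal Z_n)=\mathcal N(S_n)/\mathcal N(\mathcal H)\le e^{-c\mathcal E_*}\to0.\qquad∎$$

**Proof of Corollary 2.** In case (i), Jensen's inequality and step (ii) above give $\|\widehat h-h_0\|_1=O_{\mathbb P}(\delta)$, while $\widehat r\asymp_{\mathbb P}\delta$.

In case (ii), $\|\widehat h-h_0\|_1$ differs from the quasi-posterior mean of $\|h-h_0\|_1$ by at most $s_n$. By Theorem 2, its proof and Theorem 3(ii), $\|\widehat h-h_0\|_1\asymp_{\mathbb P}\delta R^{1/3}$. On the other hand, $\omega_n\widehat r=O_{\mathbb P}(\omega_n\delta R^{-1/3})=o_{\mathbb P}(\delta R^{1/3})$.

In case (iii), the growth condition is equivalent to $\sqrt n\,\delta R^{-1/3}\to0$, and it forces $R\to\infty$. The quasi-posterior mean of $\sqrt n\,|\int\phi\,(h-\widehat h)|$ is at most $\|\phi\|_\infty\sqrt n\,s_n=o_{\mathbb P}(1)$. ∎
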